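\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\rl}{\mathcal{L}}
\newcommand{\bl}{\mathcal{B}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An Approximate Max-Flow Min-Cut Theorem for Real-time Data
Collection in Undirected Multi-hop Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when a multi-hop network can answer periodic data collection
queries with arbitrary sizes, periods and end-to-end deadlines. The
network is undirected, with arbitrary link capacities and any number of
interchangeable sinks. Data is divisible and links have no propagation
delay. Each cut gives two necessary conditions, one on long-run rates
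and one on bursts. We prove that these conditions become sufficient when
the links are made $16$ times faster, for all release times that are
known in advance. The constant depends on neither the network nor the
queries, and the conditions can be checked in polynomial time. For
wireless sensor networks in the plane with store-and-forward packets, we
derive a constant-factor test when every deadline, measured in packet
times, is at least the number of occupied grid regions. It covers the
protocol and RTS/CTS models, and the physical model with bounded gain
and no weak links. For releases that are not known in advance, we give
an online scheduler that needs speed $O(\sqrt K)$, where $K$ is the
number of binary scales spanned by the deadlines. This bound also holds
in directed networks, where we show that the cut conditions can be off
by a factor $\Omega(\sqrt K)$.
\end{abstract}

\section{Introduction}
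\label{sec:introduction}

A wireless sensor network (WSN) that serves a control application has to
deliver its readings on time. The control center issues queries, each
query asks some sensors to report periodically, and every report has a
deadline. These deadlines can differ widely. An alarm may be sampled
once a minute and be due within a fraction of a second, while a
diagnostic log may be large and due in an hour. Before it admits a set
of queries, the control center needs to know whether any routing and any
schedule can serve them all.

Xu, Li and Song~\cite{xu} proposed to answer this question by comparing
loads with capacities. For a WSN with one sink, they gave a necessary
and a sufficient load condition that are a constant factor apart.
However, their necessary condition does not involve the deadlines, and
their schedule requires every deadline to exceed the longest period
times a multiple of the network radius. They also rely on the sink being
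the bottleneck. With several sinks, or with links of different
capacities, any cut can be the bottleneck. A report can then be held up
by different cuts at different moments. In this paper we ask whether it
is still enough to test each cut on its own, with the true deadlines.

Our contributions are as follows. First, we define the \emph{rate load}
$\rl$ and the \emph{burst load} $\bl$ of a set of queries. Each is a
maximum over cuts and can be computed in polynomial time. If all queries
start together, the links must run at speed at least $\max\{\rl,\bl\}$
(Theorem~\ref{the:nec}).

Second, we prove a converse, which is our main result
(Theorem~\ref{the:main}). In every undirected network with
interchangeable sinks, divisible data and no propagation delay, speed
\[
\rl+4\sqrt{\eu\rl\bl}+3\eu\bl\;<\;16\max\{\rl,\bl\}
\]
is enough to meet all deadlines, where $\eu=2.718\ldots$. This holds for
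all starting times, and also for sporadic and token-bucket traffic. The
scheduler has to know the release times in advance, as it does for
periodic queries. The factor $16$ cannot be replaced by a number below
$\eu$. No constant works if each query names its own sink.

Third, we carry the result over to wireless networks in the plane, with
interference and store-and-forward packets (Theorem~\ref{the:wireless}).
We obtain a constant-factor test for any number of sinks when each
deadline, in packet times, is at least the number of occupied grid
regions. This requirement does not grow with the periods. Under the
physical model we assume bounded gain and exclude weak links.

Finally, we consider divisible data whose releases are not known in
advance. If the deadlines span $K$ binary scales, an online algorithm
meets them at speed $\rl+4\sqrt{K\rl\bl}+16\bl$, even in a directed
network. For directed networks the factor $\sqrt K$ cannot be avoided,
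even offline (Theorem~\ref{the:online}). Thus the main result depends on
the links being symmetric.

\textbf{Related Work:}
For a single resource the theory is exact. Liu and Layland~\cite{liu}
showed that a simultaneous release is the worst case on one processor.
Baruah \textit{et al.}~\cite{baruah} characterized feasibility by demand
bounds, and Liebeherr \textit{et al.}~\cite{liebeherr} gave exact
admission tests for one link. Tests with a constant speedup factor are
known for identical processors~\cite{bms} and for partitioned scheduling
on unrelated processors~\cite{mrsw}. The latter work also separates rate
constraints from burst constraints. When the starting times are fixed in
the input, no polynomial-time test has a constant speedup factor unless
$\mathrm{P}=\mathrm{NP}$, even on one processor~\cite{bcmm}. For this
reason our test concerns the worst case over starting times.

For multi-hop networks, network calculus bounds the delays along given
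routes~\cite{cruz}, also with several sinks~\cite{schmitt}. Chipara
\textit{et al.}~\cite{chipara} scheduled real-time queries on a given
tree. Andrews \textit{et al.}~\cite{andrews} obtained delays of the
order of the period plus the path length, for unit packets on given
paths. Bonifaci \textit{et al.}~\cite{bkms} showed that speed $5$
suffices to match the optimal maximum delay in wireless gathering. This
corresponds to one sink and one relative deadline common to all packets.
More recently, Tsanikidis and Ghaderi~\cite{tsanikidis} approximated the
maximum weight of packets delivered on time, and Jones and
Modiano~\cite{jones} gave sufficient conditions for hard deadlines on
fixed wireless routes. We know of no earlier proof that cut conditions
suffice, within a constant factor, for arbitrary deadlines in arbitrary
undirected networks.

Several of our tools are standard. They are the reduction of deadline
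scheduling to maximum flow~\cite{horn}, the busy periods of a queue (the
rising sun lemma of F.~Riesz), and the multiple exchange property of
matroids~\cite{greene,woodall}. Averaging over scales that lie within a
factor $\eu$ of each other is familiar from speed scaling~\cite{bkp}.
The new step in the main proof is Lemma~\ref{lem:stable}, which counts
the long stretches of a set of times in a way that is stable under
changes of the set.

Section~\ref{sec:model} gives the models. Section~\ref{sec:col} proves
the main result. Section~\ref{sec:wireless} treats wireless
interference, and Section~\ref{sec:online} treats online scheduling and
directed networks. Section~\ref{sec:conclusion} concludes.

\section{System models}
\label{sec:model}

A network is a connected undirected graph $G=(V,E)$ with a capacity
$C_{uv}>0$ on each link $uv$ and a nonempty set $Z\subset V$ of sinks.
All sinks are wired to the control center, so data is delivered when it
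reaches any one of them. At \emph{speed} $s$, link $uv$ carries at most
$sC_{uv}$ units of data per unit of time, in both directions together.
Data is divisible and crosses links without propagation delay. It may be
split among routes and stored at any node. A \emph{cut} is a nonempty
set $U\subseteq V\setminus Z$. Its capacity $C(U)$ is the total capacity
of the links leaving $U$, and we put $C(\emptyset)=0$.

A query has a set of source nodes, a data size, a period, a starting
time and a relative deadline. Data is not aggregated, so we split each
query into one \emph{stream} per source. Stream $i$ has a source
$v_i\notin Z$, a size $\chi_i>0$, a period $p_i>0$ and a relative
deadline $d_i>0$. There are finitely many streams. We write $d_{\min}$
and $d_{\max}$ for the least and the greatest $d_i$.

A \emph{job} of stream $i$ is an amount of data released at $v_i$ at
some time $a\ge0$. It must be delivered within its \emph{window}
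$[a,a+d_i]$. A \emph{release pattern} is a set of jobs, finitely many of
which are released in any bounded interval. The pattern is \emph{legal}
if, for every stream $i$ and every closed interval of length $\ell\ge0$,
the jobs of $i$ released in that interval have total size at most
\begin{equation}\label{equ:legal}
\chi_i\,(1+\ell/p_i).
\end{equation}
Jobs of size $\chi_i$ released every $p_i$ time units form a legal
pattern, whatever the starting times. So do jobs of size $\chi_i$
released at least $p_i$ apart. The \emph{synchronous pattern} is the
periodic pattern in which every stream starts at time $0$. A pattern is
\emph{schedulable} at speed $s$ if some schedule at that speed delivers
every job within its window.

In Section~\ref{sec:wireless} we use the following wireless model
instead. The nodes are points in the plane. Two nodes are linked if
their distance is at most $r$, and the resulting graph is connected. All
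sizes are whole numbers of packets. At speed $s$, sending one packet
over a link takes time $1/s$. A node takes part in at most one
transmission at a time, and forwards a packet only after receiving all
of it. Concurrent transmissions must obey one of three rules.
\begin{itemize}
\item \emph{Protocol model (PrIM).} Each receiver is farther than
$\rho r$ from all senders but its own, where $\rho>1$.
\item \emph{RTS/CTS model.} Both ends of each transmission are farther
than $\rho r$ from all other senders, where $\rho\ge1$.
\item \emph{Physical model (PhIM).} A sender at distance $x$ is received
with power $Pg(x)$, where $g(x)=\min\{1,x^{-\kappa}\}$ and $\kappa>2$.
At each receiver, the signal is at least $\beta>0$ times the sum of the
noise $N_0$ and the interference. We assume $Pg(r)>\beta N_0$, so there
are no weak links. This corresponds to the reduced communication graph
used in~\cite{xu}. All schedules, including those we compare with, use
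only these links.
\end{itemize}

We address two questions. The first is to decide whether every legal
pattern is schedulable. A test has \emph{speedup factor} $s$ if
rejection implies that some legal pattern is not schedulable at speed
$1$, and acceptance implies that every legal pattern is schedulable at
speed $s$. The second question is to construct the schedule.

\section{Real-time Schedules in Undirected Networks}
\label{sec:col}

We begin with the necessary conditions. We then describe the scheduling
algorithm and prove that it succeeds at a constant multiple of the
necessary speed.

\subsection{Necessary Conditions for Schedulability}

For a vector $x\ge0$ indexed by the streams, let
\[
x(U)=\sum_{i:\,v_i\in U}x_i,\qquad
\|x\|=\max_{\text{cuts }U}\frac{x(U)}{C(U)}.
\]
The function $\|\cdot\|$ is monotone, subadditive and positively
homogeneous. By the max-flow min-cut theorem~\cite{ford}, $\|x\|$ is the
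least speed at which all streams $i$ can send at the rates $x_i$
together. It is therefore the value of a linear program of polynomial
size.

Let $\chi^{\le t}$ be the vector whose $i$-th entry is $\chi_i$ if
$d_i\le t$, and $0$ otherwise. The \emph{rate load} and the \emph{burst
load} are
\begin{equation}\label{equ:loads}
\rl=\bigl\|(\chi_i/p_i)_i\bigr\|,\qquad
\bl=\max_{t>0}\frac{\|\chi^{\le t}\|}{t}.
\end{equation}
The last maximum is attained at one of the $d_i$. Hence both loads can
be computed in polynomial time.

\begin{theorem}\label{the:nec}
If the synchronous pattern is schedulable at speed $s$, then
$s\ge\max\{\rl,\bl\}$.
\end{theorem}

\begin{IEEEproof}
Fix a cut $U$. The jobs that are released in $U$ and are due by time $t$
must leave $U$ during $[0,t]$. So their total size is at most $stC(U)$.
Counting only the first job of each stream gives
$\chi^{\le t}(U)\le stC(U)$. Counting all jobs, dividing by $t$ and
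letting $t\to\infty$ gives $\sum_{v_i\in U}\chi_i/p_i\le sC(U)$.
\end{IEEEproof}

\subsection{An Algorithm for Scheduling Queries}
\label{sec:col_alg}

Algorithm~\ref{alg:flow} chooses routes and transmission times together,
by one maximum flow computation in the manner of Horn~\cite{horn}. It
\emph{succeeds} if the flow carries all supplies. In that case every job
is delivered within its window, and no data is stored at a relay.

\begin{algorithm}[t]
\caption{Joint routing and scheduling}
\label{alg:flow}
\begin{algorithmic}[1]
\REQUIRE A finite set of jobs and a speed $s$.
\STATE Divide time at all releases and deadlines into closed
\emph{elementary intervals}.
\FOR{each bounded elementary interval $I$}
\STATE Make a copy $G_I$ of $G$ with capacities $s|I|C_{uv}$.
\ENDFOR
\FOR{each job}
\STATE Add a node whose supply is the size of the job.
\STATE For each $I$ inside the window of the job, add an arc of infinite
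capacity from this node to the job's source in $G_I$.
\ENDFOR
\STATE Find a maximum flow from the supplies to the copies of the sinks.
\STATE During each $I$, send the flow of $G_I$ at a constant rate.
\end{algorithmic}
\end{algorithm}

An infinite pattern can be handled in \emph{batches}. The $k$-th batch
consists of the jobs released in $[kd_{\max},(k+1)d_{\max})$. We run
Algorithm~\ref{alg:flow} on each batch and add up the schedules. At most
two batches are active at any time, so this at most doubles the speed.
The releases must be known $d_{\max}$ time units ahead. The work for a
batch is polynomial in the size of the network and the number of jobs in
the batch.

\subsection{Sufficient Conditions for Schedulability}

A cut in the network of Algorithm~\ref{alg:flow} selects one cut of $G$
for each elementary interval. The loads~\eqref{equ:loads} only control
cuts that stay fixed. We will therefore replace a cut that changes over
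time by a weighted family of fixed cuts.

A node $v$ lies inside the changing cut during some set of times $A_v$,
and a link $uv$ is cut during the symmetric difference
$A_u\triangle A_v$. The volume of jobs whose windows fit into $A_v$ is
governed by the length of $A_v$ and by its number of long components.
That number is unstable, since a tiny gap splits a component in two. We
need a substitute for it that changes little from $A_u$ to $A_v$.

Fix $\eps>0$. A \emph{time set} is a finite, possibly empty, union of
bounded closed intervals of positive length. We write $|A|$ for the
length of a set $A$. To a time set $A$ we attach a queue that starts
empty, fills at rate $1$ during $A$, and drains at rate $1/\eps$ outside
$A$ until it is empty. Its length at time $t$ is
\[
Q_A(t)=\max_{a\le t}\Bigl(\bigl|[a,t]\cap A\bigr|
-\tfrac1\eps\bigl|[a,t]\setminus A\bigr|\Bigr).
\]
The \emph{busy set} $\Omega_A=\{t:Q_A(t)>0\}$ consists of finitely many
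disjoint bounded open intervals, called \emph{busy periods}. The
\emph{height} of a busy period is the maximum of $Q_A$ on it. We use
three facts.
\begin{enumerate}
\item[(Q1)] $|\Omega_A|=(1+\eps)|A|$, and the heights of the busy
periods sum to at most $|A|$.
\item[(Q2)] If $[t-d,t]\subseteq A$, then $Q_A(t)\ge d$.
\item[(Q3)] If $A\subseteq A'$, then
$Q_A\le Q_{A'}\le Q_A+(1+\frac1\eps)|A'\setminus A|$.
\end{enumerate}
Fact (Q1) holds because the queue rises by $|A|$ in total, and hence
falls for a total time of $\eps|A|$. The other two facts follow from the
formula for $Q_A$.

Let $\Omega$ be a busy set, let $S\subseteq\Omega$ and let
$\theta\ge0$. Give a nonempty sequence $t_1<\dots<t_k$ of points of $S$
the value
\[
1+\sum_{l=1}^{k-1}
\min\Bigl\{1,\ \theta\,\bigl|[t_l,t_{l+1}]\setminus\Omega\bigr|\Bigr\}.
\]
Let $\varphi(S,\Omega,\theta)$ be the largest such value, or $0$ if $S$
is empty.

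Since $\min\{1,\cdot\}$ is monotone and subadditive, inserting a point
into a sequence raises its value by an amount in $[0,1]$. The amount is
$0$ if the sequence already has a point in the same busy period. So the
maximum is attained by taking any one point of $S$ from each busy period
that meets $S$. This gives the first two facts below. The third holds
for each sequence separately.
\begin{enumerate}
\item[(F1)] $\varphi(S,\Omega,\theta)$ is at most the number of busy
periods that meet $S$.
\item[(F2)] Adding points of a single busy period to $S$ raises
$\varphi$ by an amount in $[0,1]$. The amount is $0$ if that period
already meets $S$.
\item[(F3)] If $\Omega\subseteq\Omega'$, then
\[
0\le\varphi(S,\Omega,\theta)-\varphi(S,\Omega',\theta)
\le\theta\,|\Omega'\setminus\Omega|.
\]
\end{enumerate}

For $h>0$ let $S_A(h)=\{t:Q_A(t)>h\}$, and define
\begin{equation}\label{equ:N}
N_A(h)=\max_{\theta\ge0}
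\Bigl(\varphi\bigl(S_A(h),\Omega_A,\theta\bigr)-\eps\theta|A|\Bigr).
\end{equation}
The maximum exists because $\varphi$ is continuous and eventually
constant in $\theta$. Taking $\theta=0$ shows that $N_A\ge0$. The
function $N_A$ is a step function that vanishes for $h\ge|A|$, and
$N_\emptyset=0$. Informally, $N_A(h)$ counts the busy periods higher
than $h$, after idle time of length $\eps|A|$ has been spent on joining
those that lie closest together.

The first lemma shows that $N_A$ and $|A|$ bound the volume that fits
into $A$.

\begin{lemma}\label{lem:cover}
Let $A$ be a time set, let $i$ be a stream and let $0<h<d_i$. In a legal
pattern, the jobs of $i$ whose windows lie in $A$ have total size at
most
\[
\chi_iN_A(h)+(1+2\eps)\frac{\chi_i}{p_i}|A|.
\]
\end{lemma}

\begin{IEEEproof}
Assume that there is such a job. By (Q2), the deadline of each such job
lies in a busy period of height greater than $h$. List these busy
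periods in order of time. Let $g_1,g_2,\dots$ be the lengths of time
spent outside $\Omega_A$ between consecutive ones.

Join two consecutive periods of the list, together with everything
between them, whenever $g_l<p_i$. This produces
$1+\#\{l:g_l\ge p_i\}$ intervals that contain all the deadlines in
question. Their total length is at most
$|\Omega_A|+\sum_{g_l<p_i}g_l$.

The deadlines of stream $i$ are its release times shifted by $d_i$. So
we can apply~\eqref{equ:legal} to each of these intervals. The total
size is at most $\chi_i$ times
\begin{multline*}
1+\sum_l\min\Bigl\{1,\frac{g_l}{p_i}\Bigr\}+\frac{|\Omega_A|}{p_i}\\
=\varphi\Bigl(S_A(h),\Omega_A,\frac1{p_i}\Bigr)
+\frac{(1+\eps)|A|}{p_i}.
\end{multline*}
Taking $\theta=1/p_i$ in~\eqref{equ:N} bounds the first term on the
right by $N_A(h)+\eps|A|/p_i$.
\end{IEEEproof}

The second lemma shows that $N_A$ is stable over all scales $h$
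together. This is what makes our constant independent of the deadlines.

\begin{lemma}\label{lem:stable}
For all time sets $A$ and $A'$,
\[
\int_0^\infty\bigl|N_A(h)-N_{A'}(h)\bigr|\,dh
\le\Bigl(3+\frac2\eps\Bigr)|A\triangle A'|.
\]
\end{lemma}

\begin{IEEEproof}
We can pass from each of the two sets to their union by adding intervals
one at a time. By the triangle inequality, we may therefore assume that
$A'=A\cup J$, where $J$ is an interval of length $\delta>0$ whose
interior misses $A$.

Write $\Omega=\Omega_A$ and $\Omega'=\Omega_{A'}$. By (Q3) and (Q1), we
have $\Omega\subseteq\Omega'$ and
$|\Omega'\setminus\Omega|=(1+\eps)\delta$. We compare both $N_{A'}$ and
$N_A$ with the step function
\[
M(h)=\max_{\theta\ge0}
\Bigl(\varphi\bigl(S_A(h),\Omega',\theta\bigr)-\eps\theta|A'|\Bigr).
\]

\emph{Comparing $N_{A'}$ with $M$.}
Let $\Pi$ be the busy period of $A'$ that contains the interior of $J$.
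The two queues agree before $\Pi$. Both are empty at the end of $\Pi$,
by (Q3), and they have the same input afterwards. Hence $Q_A=Q_{A'}$
outside $\Pi$, and $S_{A'}(h)$ is obtained from $S_A(h)$ by adding
points of $\Pi$.

Let $h_0$ and $h_1$ be the maxima of $Q_A$ and $Q_{A'}$ on $\Pi$. If
$h\ge h_1$, no points are added. If $h<h_0$, then $\Pi$ already meets
$S_A(h)$. By (F2), $N_{A'}(h)=M(h)$ in both cases, and
$|N_{A'}(h)-M(h)|\le1$ for all other $h$. Using (Q3), we get
\begin{equation}\label{equ:step1}
\int_0^\infty|N_{A'}-M|\,dh\le h_1-h_0
\le\Bigl(1+\frac1\eps\Bigr)\delta.
\end{equation}

\emph{Comparing $N_A$ with $M$.}
If $A$ is empty, both functions vanish. Otherwise let $\theta_h$ attain
the maximum in~\eqref{equ:N}. For each $\theta$, the expression that
defines $N_A(h)$ exceeds the one that defines $M(h)$ by an amount
between $0$ and $\theta(1+\eps)\delta+\eps\theta\delta$, by (F3).
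Therefore
\[
0\le N_A(h)-M(h)\le(1+2\eps)\,\delta\,\theta_h.
\]
Let $n(h)$ be the number of busy periods of $A$ with height greater than
$h$. Since $N_A(h)\ge0$, fact (F1) gives $\eps\theta_h|A|\le n(h)$. The
integral of $n(h)$ is the sum of the heights, which is at most $|A|$ by
(Q1). Thus
\begin{align}
\int_0^\infty|N_A-M|\,dh
&\le\frac{(1+2\eps)\delta}{\eps|A|}\int_0^\infty n(h)\,dh\notag\\
&\le\Bigl(2+\frac1\eps\Bigr)\delta.\label{equ:step2}
\end{align}
Adding~\eqref{equ:step1} and~\eqref{equ:step2} proves the lemma.
\end{IEEEproof}

The last lemma is the usual way of turning a function on the nodes into
a weighted family of cuts.

\begin{lemma}\label{lem:level}
If $x\ge0$ and $f:V\to[0,\infty)$ vanishes on $Z$, then
\[
\sum_ix_if(v_i)\le\|x\|\sum_{uv\in E}C_{uv}\,|f(u)-f(v)|.
\]
\end{lemma}

\begin{IEEEproof}
For $y>0$, the set $U_y=\{v:f(v)>y\}$ is a cut or is empty. So
$x(U_y)\le\|x\|\,C(U_y)$. Integrate this inequality over $y$.
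\end{IEEEproof}

\begin{theorem}\label{the:main}
Consider an undirected network with interchangeable sinks, divisible
data and no propagation delay. Every legal pattern, if known in advance,
is schedulable at speed
\[
s^*=\rl+4\sqrt{\eu\rl\bl}+3\eu\bl<16\max\{\rl,\bl\}.
\]
For a finite pattern, Algorithm~\ref{alg:flow} succeeds at this speed.
\end{theorem}

\begin{IEEEproof}
First let the pattern be finite. Consider a cut of finite capacity in
the network of Algorithm~\ref{alg:flow}. Its supply side contains a set
$U_I\subseteq V\setminus Z$ from each copy $G_I$ and a set $X$ of job
nodes. No infinite arc is cut, so the source of a job in $X$ lies in
$U_I$ for every $I$ inside its window. By the max-flow min-cut theorem,
it suffices to show that the total size of the jobs in $X$ is at most
$s^*\Gamma$, where $\Gamma=\sum_I|I|\,C(U_I)$.

Let $A_v$ be the union of the intervals $I$ with $v\in U_I$. Then $A_v$
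is empty for each sink $v$. The link $uv$ leaves $U_I$ exactly when one
of its two ends is in $U_I$, so
\[
\Gamma=\sum_{uv\in E}C_{uv}\,|A_u\triangle A_v|.
\]
Every job of stream $i$ in $X$ has its window in $A_{v_i}$. We average
Lemma~\ref{lem:cover} over $h\in(d_i/\eu,d_i)$ with the density $1/h$,
whose integral on this interval is $1$. It follows that the total size
of $X$ is at most $\Sigma_1+\Sigma_2$, where
\begin{align*}
\Sigma_1&=(1+2\eps)\sum_i\frac{\chi_i}{p_i}|A_{v_i}|,\\
\Sigma_2&=\sum_i\chi_i\int_{d_i/\eu}^{d_i}N_{A_{v_i}}(h)\,\frac{dh}{h}.
\end{align*}

Apply Lemma~\ref{lem:level} with $f(v)=|A_v|$. Since
$|f(u)-f(v)|\le|A_u\triangle A_v|$, we get
$\Sigma_1\le(1+2\eps)\rl\,\Gamma$.

For a fixed $h$, only streams with $d_i\le\eu h$ contribute to
$\Sigma_2$, and $\|\chi^{\le\eu h}\|\le\eu h\bl$. Apply
Lemma~\ref{lem:level} with $f(v)=N_{A_v}(h)$, and then
Lemma~\ref{lem:stable}:
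\begin{align*}
\Sigma_2
&\le\int_0^\infty\frac1h\sum_i\chi_i^{\le\eu h}N_{A_{v_i}}(h)\,dh\\
&\le\eu\bl\sum_{uv\in E}C_{uv}
\int_0^\infty\bigl|N_{A_u}(h)-N_{A_v}(h)\bigr|\,dh\\
&\le\eu\Bigl(3+\frac2\eps\Bigr)\bl\,\Gamma.
\end{align*}
With $\eps=\sqrt{\eu\bl/\rl}$, the two bounds add up to $s^*\Gamma$.
Note also that $1+4\sqrt\eu+3\eu<15.8$.

Now let the pattern be infinite, and use the elementary intervals of the
whole pattern. Take as unknowns the amounts that each job sends in each
interval of its window. The constraints say that each job is sent in
full, and that the vector of amounts sent in $I$ has norm at most
$s^*|I|$. The unknowns are bounded, and each constraint is closed and
involves finitely many of them. The argument above is unchanged if the
intervals are subdivided further, so every finite set of constraints has
a solution. By compactness, all of them have a common solution.
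\end{IEEEproof}

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{the:main}, the following hold.
\begin{enumerate}
\item The polynomial-time test $\max\{\rl,\bl\}\le1$ has speedup factor
$16$.
\item If the synchronous pattern is schedulable at speed $1$, then every
legal pattern is schedulable at speed $16$.
\item Let $0<\zeta<1$, $\rl\le1-\zeta$ and $\bl\le1$. If all deadlines
are multiplied by $100/\zeta^2$, then every legal pattern is schedulable
at speed $1$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The first two parts combine Theorems~\ref{the:nec} and~\ref{the:main}.
In the third part the new burst load is at most $\zeta^2/100$, so
$s^*\le1-\zeta+0.66\zeta+0.09\zeta^2\le1$.
\end{IEEEproof}

Two examples show the limits of Theorem~\ref{the:main}. Both use a path
with nodes $1,\dots,n+1$, in which link $j$ joins $j$ and $j+1$, and
times $t_1<\dots<t_{n+1}$. Suppose that a bit of data leaves node $a$ no
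earlier than $t_a$ and reaches node $b+1>a$ by $t_{b+1}$. Then it
crosses some link $j$ during $[t_j,t_{j+1}]$. Indeed, take the largest
$j\in\{a,\dots,b\}$ such that the bit first crosses link $j$ at or after
$t_j$. Hence, even with storage at the nodes, the total amount of such
data is at most
\begin{equation}\label{equ:stairs}
s\sum_{j=1}^nC_{j,j+1}\,(t_{j+1}-t_j).
\end{equation}
In both examples the periods are so long that the rates are negligible.

\emph{The factor $16$ cannot be replaced by a number below $\eu$.}
Let $q>1$, let node $n+1$ be the sink, and give link $j$ capacity $q^j$.
Stream $j$ has source $j$, deadline $d_j=q^{-j}$ and size
$\chi=(\eu\ln q)/q$. For $i\le j$, the streams that use link $j$ and
have deadline at most $d_i$ have total size $(j-i+1)\chi$. This is at
most $q^{j-i}=d_iq^j$, by the inequality $\eu\ln y\le y$ with
$y=q^{j-i+1}$. So $\bl\le1$. Start stream $j$ at $t_j=1-d_j$, and let
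$t_{n+1}=1$. Then~\eqref{equ:stairs} gives
\[
n\chi\le s\bigl((n-1)(1-1/q)+1\bigr).
\]
The resulting lower bound on $s$ tends to $\eu$ if we let $n\to\infty$
and then $q\to1$.

\emph{The sinks must be interchangeable.}
Let $n$ be a power of two, let all capacities be $1$, and let $t_j=j$.
For each $\ell=1,2,4,\dots,n$, split the links into consecutive blocks
of $\ell$ links. For each block $\{a,\dots,b\}$, create a stream of size
$\ell/2$ and deadline $\ell$. It starts at time $t_a$ at node $a$ and
must be delivered to node $b+1$. On each link, the streams with deadline
at most $t$ have total size at most $t$, so the burst condition holds
everywhere. However, the first jobs have total size $n(1+\log_2n)/2$.
So~\eqref{equ:stairs} gives $s\ge(1+\log_2n)/2$.

\section{Real-time Schedules under Interference}
\label{sec:wireless}

We now turn to the wireless model. Partition the plane into half-open
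squares of side $r/2$, called \emph{regions}. Any two nodes of one
region are linked, and a region has links to at most $24$ other regions.
As in~\cite{xu}, the interference model enters through two constants.

\begin{lemma}\label{lem:constants}
For each of the three interference models there are constants $c_1$ and
$c_2$, depending only on its parameters, with the following properties.
\begin{enumerate}
\item At most $c_1$ concurrent transmissions have their receivers in one
region.
\item The regions can be colored with $c_2$ colors so that transmissions
whose senders lie in distinct regions of one color can be concurrent.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Consider $k$ concurrent transmissions into one region. Under PrIM their
receivers are more than $(\rho-1)r$ apart. Under RTS/CTS their senders
are more than $r$ apart and lie within distance $r$ of the region. In
both cases a comparison of areas bounds $k$. Under PhIM all $k$ senders
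are within distance $2r$ of each of the receivers, and no signal exceeds
$P$. So $\beta(k-1)g(2r)\le1$.

For the second property, color each region by its two grid indices
modulo an integer $q\ge4$. Around a given region, the other regions of
its color form square rings, with $8j$ regions in the $j$-th ring. A
sender in the $j$-th ring is at distance at least $(jq-3)r/2$ from both
ends of a transmission sent from the given region. Under PrIM and
RTS/CTS, any $q>2\rho+3$ therefore works. Under PhIM the interference is
at most
\[
P\sum_{j\ge1}8j\bigl((jq-3)r/2\bigr)^{-\kappa}.
\]
This tends to $0$ as $q$ grows, because $\kappa>2$. Choose $q$ so that
it is at most $Pg(r)/\beta-N_0$. In all cases, take $c_2=q^2$.
\end{IEEEproof}

Let $m$ be the number of regions that contain nodes. The \emph{region
graph} $H$ has one vertex for each of these regions, and a single sink
$z$. Two regions are adjacent in $H$ if some link joins them. A region
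is adjacent to $z$ if it contains a sink. Every edge of $H$ has capacity
$1$. In this section, $\rl$ and $\bl$ are computed in $H$, with each
stream placed at the region of its source. If the WSN has one sink, then
$\rl=\sum_i\chi_i/p_i$ is the sink load of~\cite{xu}.

We use the theorem of Leighton, Maggs and Rao~\cite{lmr}. Suppose that
packets are given simple paths with at most $D$ edges each, and that at
most $W$ of the paths use any one edge. Then all packets can be
delivered in $O(W+D)$ steps. In each step a packet crosses at most one
edge, and an edge carries at most one packet in each direction. Such a
schedule can be found in randomized polynomial time~\cite{lmricha}.

\begin{theorem}\label{the:wireless}
In the wireless model of Section~\ref{sec:model}, with any number of
interchangeable sinks, the following hold.
\begin{enumerate}
\item If the synchronous pattern is schedulable at speed $s$, then
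$s\ge\max\{\rl,\bl\}/c_1$.
\item Every legal pattern, if known in advance, is schedulable at speed
$O\bigl(c_2(\rl+\bl+m/d_{\min})\bigr)$, with an absolute implied
constant.
\end{enumerate}
In particular, if $d_{\min}\ge m$, then the test
$\max\{\rl,\bl\}\le c_1$ has speedup factor $O(c_1c_2)$.
\end{theorem}

\begin{IEEEproof}
Let $U$ be a cut of $H$. A packet released in $U$ must be sent either to
a region outside $U$ or to a sink in a region of $U$. Assign this
transmission to the corresponding edge leaving $U$. All transmissions
assigned to one edge have their receivers in one region. By
Lemma~\ref{lem:constants}, at most $c_1stC(U)$ packets from $U$ can be
delivered by time $t$. The first part now follows as in
Theorem~\ref{the:nec}.

For the second part, divide time into \emph{frames} of length
$F=d_{\min}/4$. Consider one batch of jobs, as defined in
Section~\ref{sec:col_alg}. Replace each window $[a,a+d_i]$ by
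$[a+F,\,a+F+d_i/2]$. This gives a legal pattern for the same streams
with halved deadlines, whose loads are $\rl$ and $2\bl$. By
Theorem~\ref{the:main}, Algorithm~\ref{alg:flow} schedules it in $H$ at
speed $s_0=32\max\{\rl,\bl\}$.

Every frame that meets a shortened window lies inside the original
window. Build the network of Algorithm~\ref{alg:flow} again, now with
one copy of $H$ per frame and with edge capacities $\lceil s_0F\rceil$.
Attach each job to the frames inside its original window. Summing the
previous flow over each frame shows that all supplies can be carried.
The supplies and capacities are integers, so an integral flow carries
them. This flow gives each packet a frame inside its window and a simple
path to $z$. At most two batches use any frame. So the paths of one
frame have at most $m$ edges each, and at most $2\lceil s_0F\rceil$ of
them use any edge. By~\cite{lmr}, they can be traversed in $O(s_0F+m)$
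steps.

It remains to carry out one step over the air. At most $25$ packets
leave a region in one step. A packet bound for $z$ is sent directly to a
sink of its region. Any other packet is sent within its region to an end
of a link to the next region, and then across that link. Hence the nodes
of a region send at most $50$ times per step. We serve the colors of
Lemma~\ref{lem:constants} in turn, with one sender per region at a time.
A step then takes time at most $50c_2/s$ at speed $s$. All the steps fit
into the frame for some $s=O(c_2(s_0+m/F))$, as claimed.
\end{IEEEproof}

The term $m/d_{\min}$ cannot be removed in general. In a chain of $m$
regions, a packet from the far end needs $\Omega(m)$ successive
transmissions.

\section{Online Scheduling and Directed Networks}
\label{sec:online}

We return to divisible data. The scheduler now knows the streams, but
learns of each job only when it is released. The network may be
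undirected or directed. In a directed network, $C(U)$ is the capacity of
the arcs leaving $U$, and we assume that every node can reach a sink.
The definitions~\eqref{equ:loads} and Theorem~\ref{the:nec} carry over
unchanged. Let
\[
K=1+\lfloor\log_2(d_{\max}/d_{\min})\rfloor.
\]

Our algorithm relies on a flow version of the multiple exchange property
of matroids~\cite{greene,woodall}.

\begin{lemma}\label{lem:exchange}
Let $x,x',y\ge0$ satisfy $\|x+x'\|\le\alpha$ and $\|y\|\le\alpha$. One
maximum flow computation finds $y',y''\ge0$ with $y'+y''=y$,
$\|x+y'\|\le\alpha$ and $\|x'+y''\|\le\alpha$.
\end{lemma}

\begin{IEEEproof}
Take two copies of the network, with capacities multiplied by $\alpha$.
Place the supplies $x$ in the first copy and $x'$ in the second. For
each stream $i$, add a node with supply $y_i$ and infinite arcs to both
copies of $v_i$. A flow that carries all supplies to the sinks gives the
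required split. Such a flow exists if, for all
$U,U'\subseteq V\setminus Z$,
\[
x(U)+x'(U')+y(U\cap U')\le\alpha\bigl(C(U)+C(U')\bigr).
\]
The left side is at most $(x+x')(U\cup U')+y(U\cap U')$, and hence at
most $\alpha\bigl(C(U\cup U')+C(U\cap U')\bigr)$. The inequality now
follows from the submodularity of $C$.
\end{IEEEproof}

Fix $\theta\in(0,1]$. Call stream $i$ \emph{heavy} if $d_i>\theta p_i$,
and \emph{light} otherwise. Each heavy stream is served in order of
release at the reserved rate $\chi_i/(\theta p_i)$.
By~\eqref{equ:legal}, its backlog never exceeds $\chi_i$. Each of its
jobs is therefore delivered within time $\theta p_i<d_i$. The reserved
rates together need speed at most $\rl/\theta$.

For the light streams, let $T_k=2^kd_{\min}/4$ for $0\le k<K$. A light
stream is in \emph{class} $k$ if $4T_k\le d_i<8T_k$. We keep one
\emph{bin} for each class. Bins are only bookkeeping: data stays at its
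source until it is transmitted. Bin $k$ works in \emph{rounds}
$[nT_k,(n+1)T_k)$, for $n=0,1,\dots$. The rounds of bin $0$ are called
\emph{slots}. A job of class $k$ enters bin $k$ when it is released.
Data may also enter bin $k$ from a higher bin.

During a round, $w^k$ denotes the vector of the data that entered bin
$k$ in its previous round. Initially $w^k=0$. Bin $k$ also has a vector
$\sigma^k$ of \emph{credits}, which holds room for future jobs of class
$k$. Its entries for other streams are $0$. The credit of a stream $i$
of class $k$ starts at $\chi_i$. At the end of a round in which $i$
released an amount $R_i$, we set
\begin{equation}\label{equ:credit}
\sigma^k_i\leftarrow
\min\bigl\{\chi_i,\ \sigma^k_i+T_k\chi_i/p_i-R_i\bigr\}.
\end{equation}
Unrolling~\eqref{equ:credit} back to the last time the credit was
$\chi_i$, and using~\eqref{equ:legal}, shows that credits are never
negative. Finally, let
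\[
\eta=2\theta\bl,\qquad
\alpha_k=16\bl+2\eta(K-k)\quad(0\le k\le K).
\]
Algorithm~\ref{alg:online} is run in every slot.

\begin{algorithm}[t]
\caption{One slot of the online scheduler}
\label{alg:online}
\begin{algorithmic}[1]
\STATE $y\leftarrow0$.
\FOR{$k=K-1$ down to $0$}
\STATE $x\leftarrow w^k/T_k$;\ \ $x'\leftarrow\sigma^k/T_k$;\ \
$\lambda\leftarrow\alpha_{k+1}/\alpha_k$.
\STATE Split $y=y'+y''$ by Lemma~\ref{lem:exchange}, applied to
$\lambda x$, $\lambda x'$, $y$ and $\alpha_{k+1}$.
\STATE Of the data picked up so far, put the amounts $T_0y''$ into bin
$k$.
\STATE Pick up the amounts $T_0x$ of the data that entered bin $k$ in
its previous round.
\STATE $y\leftarrow x+y'$.
\ENDFOR
\STATE Transmit the data still in hand, at the rates $y$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:online}
Algorithm~\ref{alg:online} meets the deadlines of all light streams at
speed $\alpha_0=16\bl+4\theta K\bl$.
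\end{lemma}

\begin{IEEEproof}
The vector of the sizes of class $k$ has norm at most $8T_k\bl$. Hence
$\|\sigma^k\|\le8T_k\bl$ at all times. We prove by induction over time
that in every round of bin $k$,
\begin{equation}\label{equ:inv}
\|w^k+\sigma^k\|\le\alpha_kT_k.
\end{equation}
This holds in the first round, since $w^k=0$.

Consider a slot in which~\eqref{equ:inv} holds for all bins. Suppose
that $\|y\|\le\alpha_{k+1}$ when the loop reaches $k$, as is true for
$k=K-1$. By~\eqref{equ:inv}, $\|\lambda x+\lambda x'\|\le\alpha_{k+1}$.
So Lemma~\ref{lem:exchange} applies. Since $\|x\|\le\alpha_k$,
$\|x'\|\le8\bl\le\alpha_k/2$ and $(1-\lambda)\alpha_k=2\eta$, we get
\begin{align*}
\|x+y'\|&\le\alpha_{k+1}+(1-\lambda)\|x\|\le\alpha_k,\\
\|x'+y''\|&\le\alpha_{k+1}+(1-\lambda)\|x'\|\le\alpha_k-\eta.
\end{align*}
The first bound lets the loop continue. It also shows that the final
rates can be sent at speed $\alpha_0$.

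Multiply the second bound by $T_0$ and sum it over the slots of one
round of bin $k$. If $u$ is the vector of the data put into bin $k$ from
higher bins in this round, then $\|\sigma^k+u\|\le(\alpha_k-\eta)T_k$.
By~\eqref{equ:credit}, the next value of $w^k+\sigma^k$ is at most
$\sigma^k+u$ plus the vector with entries $T_k\chi_i/p_i$ on class $k$.
These entries are at most $\theta\chi_i/4$, because
$4T_k\le d_i\le\theta p_i$. So that vector has norm at most
$2\theta\bl T_k=\eta T_k$. This proves~\eqref{equ:inv} for the next
round.

Data that enters bin $k$ in one round is picked up in the next. Within
time $2T_k$ it has therefore been transmitted or has entered a lower
bin. So a job of class $k$ is delivered within time
$2(T_k+\dots+T_0)<4T_k\le d_i$.
\end{IEEEproof}

\begin{theorem}\label{the:online}
Consider a directed or undirected network with interchangeable sinks,
divisible data and no propagation delay. An online algorithm schedules
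every legal pattern at speed
\[
\rl+4\sqrt{K\rl\bl}+16\bl,
\]
using $O(K)$ maximum flow computations per slot. Conversely, for every
$K$ there is a directed instance with $\rl,\bl\le1$ whose synchronous
pattern is not schedulable at any speed below $\sqrt K/3$.
\end{theorem}

\begin{IEEEproof}
The heavy and the light streams together need speed at most
$\rl/\theta+16\bl+4\theta K\bl$. Choosing
$\theta=\min\{1,\sqrt{\rl/(4K\bl)}\}$ gives the upper bound.

For the lower bound, take streams $k=0,\dots,K-1$ with $\chi_k=d_k=2^k$
and $p_k=2^k\sqrt K$. Each has its own source. Each source has a private
arc of capacity $1/\sqrt K$ to the sink, and an arc of capacity $1$ to a
common relay. The relay has an arc of capacity $2$ to the sink.

The private arcs carry the rates $\chi_k/p_k$, so $\rl\le1$. For any
$t$, the rates $2^k/t$ with $2^k\le t$ are each at most $1$ and sum to
at most $2$. They can all pass through the relay, so $\bl\le1$. At speed
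$s$, a job can send at most a fraction $s/\sqrt K$ of its data over its
private arc within its window. In the long run, the relay must therefore
forward data at rate at least
\[
K\cdot\frac1{\sqrt K}\Bigl(1-\frac s{\sqrt K}\Bigr)=\sqrt K-s.
\]
Hence $\sqrt K-s\le2s$.
\end{IEEEproof}

If $d_i\le p_i/K$ for all $i$, then every stream is light for
$\theta=1/K$. In that case Lemma~\ref{lem:online} gives an online
schedule at speed $20\bl$, also in directed networks.

\section{Conclusions}
\label{sec:conclusion}

We proved that, for divisible data in undirected networks with
interchangeable sinks and no propagation delay, two conditions on each
cut determine within a factor of $16$ the speed needed to meet arbitrary
deadlines under the worst starting times. We derived a constant-factor
test for WSNs with several sinks whose deadlines are at least the number
of occupied regions. For directed networks, we showed that the
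worst-case gap of the same conditions is $\Theta(\sqrt K)$.

The constant-factor schedules need the releases to be known $d_{\max}$
time units ahead. Without this knowledge, our general bound is
$O(\sqrt K)$. Whether an online scheduler can achieve a constant factor
in every undirected network remains open. So does the best constant in
Theorem~\ref{the:main}, which lies between $\eu$ and $16$.

\end{document}
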